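# The price of edge and node privacy in network change point localisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of undirected networks with independent edges changes its mean at unknown times. We determine, up to logarithmic factors, when these times can be located and with what accuracy, under edge and node differential privacy, with and without a trusted curator. For $n$ nodes, sparsity $\rho$ and privacy level $\alpha$, edge privacy multiplies the non-private signal-to-noise ratio by $\alpha\sqrt\rho$. Once $n\rho\alpha^2\ge1$, local mechanisms achieve this factor, whereas randomised response achieves only its square. Under node privacy the factor is $\alpha/\sqrt n$ with a curator and $\alpha^2\sqrt{\rho/n}$ without one. The lower bounds allow interaction within and across snapshots, and let both endpoints of an edge report on it. They are attained by non-interactive mechanisms with a public seed.

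## 1 Introduction

Contact and communication networks are recorded repeatedly, and one often wants to know when their structure changed. The links themselves are confidential. How much longer must a new regime last before it can be found from privatised data?

Without privacy, Wang, Yu and Rinaldo [23] showed that the governing quantity is $\kappa_0^2n\rho\Delta$, where $\kappa_0$ is the normalised jump size and $\Delta$ is the spacing between changes. Li, Berrett and Yu [14] introduced the locally private problem. For mechanisms that privatise each pair of nodes separately, they proved that the quantity becomes $\kappa_0^2n\rho^2\Delta\alpha^2$ and that randomised response is optimal. They treated node privacy for bipartite networks only, where rows can be protected independently. They also singled out two obstacles to further progress: comparing mixtures of private distributions, and handling interaction across time.

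The usual privacy definitions for undirected networks lie outside that analysis. Under the usual local edge privacy [10, 17], a node may process its whole adjacency list. Under node privacy, the links of a node must also be hidden in the reports of all its neighbours. A local model with this guarantee was introduced recently by Raskhodnikova, Smith, Wagaman and Zavyalov [18]. In both cases the inputs of different parties overlap. Other work on private change points treats tabular data [5, 9, 24] or censored block models [19], and does not give the boundaries for general networks.

Our contributions are as follows.

- **Edge privacy.** The central phase transition is at $\kappa_0^2n\rho^{3/2}\Delta\alpha\asymp1$. The local one has an additional factor $\min\{1,\alpha\sqrt{n\rho}\}$ on the left. For example, with $n\rho$, $\kappa_0$ and $\alpha$ of constant order, a spacing of about $\sqrt n$ is necessary and sufficient, while randomised response needs about $n$.

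- **Node privacy.** The central transition is at $\kappa_0^2n^{1/2}\rho\Delta\alpha\asymp1$, and the local one is at $\kappa_0^2n^{1/2}\rho^{3/2}\Delta\alpha^2\asymp1$.

- **Localisation rates.** In all four models we find the minimax localisation error up to logarithmic factors, allowing multiple change points.

- **A general lower bound.** All four lower bounds come from one theorem on adaptively chosen channels. It needs only the trace and the operator norm of the Fisher information of a single snapshot.

**Notation.** Let $\mathcal E$ be the set of the $N=\binom n2$ pairs of nodes. We identify symmetric matrices having zero diagonal with vectors in $\mathbb R^{\mathcal E}$, so that $\|\cdot\|_{\mathrm F}^2=2\|\cdot\|_2^2$. Row $i$ of a graph $x$ is $x_i$, and $\oplus$ flips the indicated coordinate. We write $H^2(f,f')=\sum_z(\sqrt{f(z)}-\sqrt{f'(z)})^2$ and $L=\log(nT)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

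### 1.1 Problem setup

**Definition 1** (Inhomogeneous Bernoulli network). For $\theta\in[0,1]^{\mathcal E}$, let $P_\theta$ be the law of a graph $X$ with independent entries $X_e\sim\mathrm{Bernoulli}(\theta_e)$.

**Assumption 1.** The graphs $A(t)\sim P_{\Theta(t)}$, $1\le t\le T$, are independent, and $\|\Theta(t)\|_\infty\le\rho$. The mean changes exactly at times $\eta_1<\dots<\eta_K$. With $\eta_0=1$ and $\eta_{K+1}=T+1$,
$$
\min_{1\le k\le K+1}(\eta_k-\eta_{k-1})\ge\Delta,\qquad \min_{1\le k\le K}\|\Theta(\eta_k)-\Theta(\eta_k-1)\|_{\mathrm F}\ge\kappa_0n\rho .
$$

Throughout, we take
$$
n\ge6,\qquad 16\le\Delta\le T/3,\qquad 0<\kappa_0\le1/16,\qquad \rho,\alpha^2\in[1/n,1].
$$
An estimator is *consistent* if, with probability tending to one, $\widehat K=K$ and $\max_k|\widehat\eta_k-\eta_k|=o(\Delta)$.

## 2 Network differential privacy

A *mechanism* first publishes a seed $Z(0)$ that is independent of the data. At time $t$ it draws $Z(t)$ from $Q_{A(t)}$. The *snapshot channel* $x\mapsto Q_x$ may be any function of $Z(0),\dots,Z(t-1)$. As in [14], the past enters only through published outputs, and the protected unit is one pair or one node at one time. We write all outputs as countably valued. For general outputs, replace sums by integrals.

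A snapshot channel is a *protocol* if its output is a transcript of messages produced as follows. Each prefix $w$ determines whether to stop. If the protocol continues, $w$ determines a speaker $i$ and a randomiser $q_w(\cdot\mid x_i)$ for the next message. Nodes may speak repeatedly. The number of messages is bounded, but the bound is arbitrary.

### 2.1 Edge privacy

**Definition 2.** A mechanism is *central edge $\alpha$-private* [15] if every snapshot channel satisfies
$$
Q_x(z)\le e^\alpha Q_{x'}(z)\quad\text{for all }z \tag{1}
$$
whenever $x$ and $x'$ differ in one pair.

It is *local edge $\alpha$-private* if every snapshot channel is a protocol obeying the following budget. A message of node $i$ charges the pair $ij$ the largest change in $\log q_w(z\mid y)$ that flipping $y_j$ can cause. Along every transcript, each pair is charged at most $\alpha$ in total.

The local condition implies the central one. It is the composition rule used for multi-round algorithms in [10], and it covers the mechanisms of [17] after doubling $\alpha$. The mechanisms of [14] are the special case in which each message concerns a single pair. That restriction was motivated there by trust between the two endpoints.

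### 2.2 Node privacy

**Definition 3.** A mechanism is *central node $\alpha$-private* [13] if every snapshot channel satisfies (1) whenever all pairs on which $x$ and $x'$ differ contain a common node.

It is *local node $\alpha$-private* if, in addition, every snapshot channel is a protocol obeying the following budget. A message charges its speaker $\sup_{z,y,y'}\log\{q_w(z\mid y)/q_w(z\mid y')\}$. Along every transcript, each node is charged at most $\alpha$ in total.

For non-interactive protocols the budget follows from (1), and we recover the pure-privacy model of [18]. In any protocol satisfying (1), each message is charged at most $2\alpha$, because $q_w$ is a ratio of two prefix probabilities. Our lower bounds therefore also hold, with other constants, for all node-private protocols with a fixed number of rounds per snapshot.

## 3 Fundamental limits of private localisation

Let $X\sim P_\theta$ and $Z\sim Q_X$, and put $\xi_e=(X_e-\theta_e)/\sqrt{\theta_e(1-\theta_e)}$. The matrix
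$$
J_\theta(Q)=\operatorname{Cov}\{\mathbb E(\xi\mid Z)\}
$$
is the Fisher information of $Z$, scaled so that the raw graph has information $I$. In particular, its operator norm satisfies $\|J_\theta(Q)\|\le1$. For $\lambda,\tau>0$, define
$$
\mathrm{SNR}=\kappa_0^2\rho\Delta\sqrt{\lambda\tau},\qquad 
\epsilon_*=\frac1{\kappa_0^2\rho\tau}+\frac{\Delta}{\mathrm{SNR}^2}. \tag{2}
$$

**Theorem 1.** *Suppose that every snapshot channel of a mechanism satisfies $\|J_\theta\|\le\lambda$ and $\operatorname{tr}J_\theta\le\tau$ for all $\theta\in[\rho/4,3\rho/4]^{\mathcal E}$. Then, for every estimator $\widehat\eta$ and every integer $1\le r\le\min\{\Delta,c\epsilon_*\}$,*
$$
\sup\ \mathbb P\big(|\widehat\eta-\eta_1|\ge r/2\big)\ge1/4, \tag{3}
$$
*where the supremum is over distributions satisfying Assumption 1 with $K=1$.*

The trace limits how quickly a mechanism can learn the direction of the change. The operator norm limits how well it can use what it has learnt. The proof joins these two facts through the Gaussian log-Sobolev and transportation inequalities.

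The closest earlier result is that of Acharya, Canonne, Liu, Sun and Tyagi [1]. There, a geometric mean of nuclear and operator norms governs a lower bound for interactive uniformity testing of discrete distributions. Related matrices appear in non-interactive Gaussian testing [7, 20] and in locally private estimation [4]. The use of log-Sobolev inequalities to control a posterior by Fisher information follows [3].

**Lemma 2.** *In each of the four models, every snapshot channel satisfies $\|J_\theta\|\le C\lambda$ and $\operatorname{tr}J_\theta\le C\tau$ for all $\theta\in[\rho/4,3\rho/4]^{\mathcal E}$, with the following values.*

| Model | $\lambda$ | $\tau$ |
|---|---|---|
| Central edge | $1$ | $n^2\rho\alpha^2$ |
| Local edge | $\min\{1,n\rho\alpha^2\}$ | $n^2\rho\alpha^2$ |
| Central node | $1$ | $n\alpha^2$ |
| Local node | $\alpha^2$ | $n\rho\alpha^2$ |

From now on, $\lambda$ and $\tau$ take these values. In every row, $\lambda\le\tau$.

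The local rows are the delicate ones, because speakers share inputs. For the operator norm, we compare a protocol with an experiment that reveals a random set of rows. This adapts the erasure comparison of Polyanskiy and Wu [16]. For the local node trace, we use a relative-entropy variant of the splicing idea of [18], which loses nothing with the number of rounds.

**Corollary 3.** *In each of the four models, (3) holds for every mechanism, every estimator and every integer $1\le r\le\min\{\Delta,c\epsilon_*\}$. In particular, if $\mathrm{SNR}$ is below a sufficiently small absolute constant, the worst-case error is at least $\Delta/2$ with probability at least $1/4$.*

For randomised response, $J_\theta$ is diagonal with entries of order $\rho\alpha^2$. Its trace is as large as edge privacy permits, but its operator norm is small. A better mechanism should concentrate the same total information on fewer directions.

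## 4 Rate-optimal private change point algorithms

A *template* consists of disjoint buckets $B_1,\dots,B_p\subset\mathcal E$, covering $m$ pairs in total. A *design* is obtained by relabelling the nodes uniformly at random and drawing independent uniform signs $s_e$. Its sketch $S:\mathbb R^{\mathcal E}\to\mathbb R^p$ is
$$
S_\ell(x)=\sum_{e\in B_\ell}s_ex_e .
$$
This is a count sketch [8] with buckets shaped by the privacy constraint. Shared random projections have been used for constrained testing in [2, 7].

The *ideal release* is $S(x)$ plus independent discrete Laplace noise in each coordinate, with mass proportional to $e^{-|j|/\nu}$ at $j\in\mathbb Z$. We now specify the templates, together with releases that are private at a level $\beta$ to be chosen. Put
$$
b=\lceil1/(\rho\alpha^2)\rceil,\qquad d=\min\{n-1,\lceil1/\rho\rceil\}.
$$

### 4.1 Edge privacy

In the central model, partition $\mathcal E$ into as few buckets of size at most $b$ as possible. In the local model, do this separately for each set $\{ij:j>i\}$, and let node $i$ report its own buckets.

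Publish the ideal release with $\nu=1/\beta$. Flipping one pair changes one coordinate by one, so the release is $\beta$-private in the required sense.

### 4.2 Node privacy

Form $\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ nodes. Set $D=\lceil C_1L\rceil$ and $\nu=4D/\beta$. Call a graph *typical* for a design if every node has at most $D$ edges among the covered pairs.

In the local model, each group supplies one bucket, a star with $d$ leaves. Its centre clips $S_\ell(x)$ to $[-D,D]$ and adds the noise. Rewiring any node affects at most one star, and changes its clipped sum by at most $2D$. The release is therefore local node $\beta$-private.

In the central model, cover all pairs within groups, and partition these pairs into $\lceil m/b\rceil$ buckets of size at most $b$. Let $\operatorname{dist}(x,x')$ be the least number of nodes whose rewiring turns $x$ into $x'$. Typical graphs satisfy $\|S(x)-S(x')\|_1\le2D\operatorname{dist}(x,x')$. On typical graphs, the ideal release therefore obeys
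$$
Q_x\le e^{(\beta/2)\operatorname{dist}(x,x')}Q_{x'}.
$$
By the extension theorem of Borgs, Chayes, Smith and Zadik [6], a channel with this property on a set of graphs extends to a node $\beta$-private channel on all graphs. We publish the output of that extension.

In both models, the release has the ideal law whenever the input is typical.

### 4.3 Localising the changes

Since $1/(2\rho)\le d\le2/\rho$, the central node template has $n/(8\rho)\le m\le n/\rho$. The local node template has $m\ge n/4$ and $p\le n\rho$. The edge templates have $m=N$, with $p\le N/b+1$ centrally and $p\le N/b+n$ locally. Hence all four satisfy
$$
m\rho\alpha^2\ge\tau/8,\qquad p\le2\tau/\lambda,\qquad \rho\max_\ell|B_\ell|\le2/\alpha^2. \tag{4}
$$

A node design usually misses a change that is concentrated on a few pairs. When it does meet such a change, its signal is far above average and fewer observations suffice. We therefore use some designs often and many designs rarely, in the spirit of Levin's work investment strategy (see [11]).

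Put $\omega=m\kappa_0^2\rho^2$. Under edge privacy, let $\mathcal M=\{1\}$. Under node privacy, let $\mathcal M$ consist of the powers $1,2,4,\dots$ not exceeding $\max\{1,1/\omega\}$. Set
$$
R=\lceil C_2L|\mathcal M|\rceil,\qquad \beta=\alpha/(R|\mathcal M|).
$$
For each period $M\in\mathcal M$ and each residue modulo $M$, the seed specifies $R$ independent designs. These are released at all times in that residue class, with fresh noise. Exactly $R|\mathcal M|$ designs are active at each time, so the mechanism is $\alpha$-private by composition.

The estimator uses inner products of independent differences, followed by a local refinement. Both devices are taken from [23].

> **Algorithm 1.** For each design, with period $M$ and successive releases $Y_1,Y_2,\dots$, put $h=\lfloor\Delta/(16M)\rfloor$. Apply Steps 1–3 to every window of $8h$ consecutive releases.
>
> 1. Split the window into eight consecutive blocks of length $h$, with averages $\bar Y_1,\dots,\bar Y_8$. Call blocks 3–6 the *core*.
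> 2. Accept the window if $\langle\bar Y_6-\bar Y_3,\bar Y_5-\bar Y_4\rangle\ge M\omega/8$.
> 3. If it is accepted, record the time of a release $j$ in the core that minimises
> $$\sum_{i\in\text{core},\ i<j}\big\langle Y_i-\tfrac12(\bar Y_2+\bar Y_7),\ \bar Y_8-\bar Y_1\big\rangle .$$
>
> Sort all recorded times and split the list at gaps larger than $\Delta/2$. Output the first time in each part.

**Theorem 4.** *Let $\Lambda=L^4$ under edge privacy and $\Lambda=L^{10}$ under node privacy. There are absolute constants $C_0,C_1,C_2,C$ such that the following holds in each of the four models. Under Assumption 1, if*
$$
\mathrm{SNR}\ge C_0\Lambda, \tag{5}
$$
*then with probability at least $1-(nT)^{-1}$ Algorithm 1 gives*
$$
\widehat K=K,\qquad \max_k|\widehat\eta_k-\eta_k|\le C\left(\frac{\Lambda}{\kappa_0^2\rho\tau}+\frac{\Lambda^2\Delta}{\mathrm{SNR}^2}\right).
$$

Since $\lambda\le\tau$, the estimator is consistent when $\mathrm{SNR}/\Lambda\to\infty$. Together with Corollary 3, this places the phase transition at $\mathrm{SNR}\asymp1$ and identifies $\epsilon_*$ as the minimax localisation error, both up to logarithmic factors. An error bound below one means exact recovery.

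The procedure is tuned by the class parameters $(\kappa_0,\rho,\Delta)$. It runs in polynomial time, except for the extension step in the central node model.

## 5 Conclusion

Up to logarithmic factors, consistent localisation is possible exactly when $\kappa_0^2\Delta$ times the relevant entry below is large.

| | Central | Local |
|---|---|---|
| Edge privacy | $n\rho^{3/2}\alpha$ | $n\rho^{3/2}\alpha\min\{1,\alpha\sqrt{n\rho}\}$ |
| Node privacy | $n^{1/2}\rho\alpha$ | $n^{1/2}\rho^{3/2}\alpha^2$ |

For comparison, the entry is $n\rho$ without privacy [23] and $n\rho^2\alpha^2$ for pair-by-pair mechanisms [14]. In all four models, interaction improves on a public seed by at most logarithmic factors.

The budgets in Definitions 2 and 3 are needed only to bound $\lambda$. For arbitrary protocols whose transcripts satisfy (1), the lower bounds hold with $\lambda=1$. They remain sharp for edge privacy when $n\rho\alpha^2\ge1$, and for node privacy when $\alpha\asymp1$. We do not know whether the budgets can be dropped in the remaining regimes. The results also do not cover approximate privacy, dependent edges, or mechanisms that retain raw data across time.

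## Appendix A. Proofs of results in Section 3

### A.1 The general lower bound

We begin with a form of the familiar Hellinger bound for adapted sequences.

**Lemma 5.** *Let $\mathbb P$ and $\mathbb P'$ be laws of a finite sequence whose initial term has the same law under both. Let $H_t$ be the Hellinger distance between the two conditional laws of term $t$ given the past. If $u=\mathbb E_{\mathbb P}\sum_tH_t^2$, then $\mathrm{TV}(\mathbb P,\mathbb P')\le5u+2\sqrt u$.*

*Proof.* Write the likelihood ratio of $\mathbb P'$ to $\mathbb P$ as $\mathcal R=\prod_t(1+U_t)^2$, where $1+U_t$ is the square root of the conditional ratio. Under $\mathbb P$, given the past, $U_t$ has mean $-H_t^2/2$ and second moment at most $H_t^2$. Therefore
$$
\mathbb E\sum_tU_t^2\le u,\qquad \mathbb E\Big|\sum_tU_t\Big|\le u/2+\sqrt u .
$$
We also have $(1-\mathcal R)_+\le2|\sum U_t|+4\sum U_t^2$. This is trivial if $\sum U_t^2>1/4$. Otherwise it follows from $1-\mathcal R\le-\log\mathcal R$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Finally, $\mathrm{TV}=\mathbb E(1-\mathcal R)_+$. ∎

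*Proof of Theorem 1.* Let $\pi$ be the standard Gaussian measure on $\mathbb R^{\mathcal E}$. We use the Poincaré inequality $\operatorname{Var}_\pi\phi\le\int\|\nabla\phi\|_2^2\,d\pi$. We also use the inequalities of Talagrand [21] and Gross [12]: for a probability measure $\mu$ with smooth positive density,
$$
W_2^2(\mu,\pi)\le2\,\mathrm{KL}(\mu\|\pi)\le\int\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|_2^2\,d\mu, \tag{6}
$$
where $W_2$ is the quadratic Wasserstein distance.

**Step 1: the prior.** For $g\sim\pi$, put
$$
\theta_e(g)=\rho/2+4\kappa_0\rho\sin g_e\in[\rho/4,3\rho/4].
$$
If $\sum_e\sin^2g_e\ge N/8$, then $\|\theta(g)-\theta(0)\|_{\mathrm F}^2\ge4N\kappa_0^2\rho^2\ge\kappa_0^2n^2\rho^2$. Since $\mathbb E\sin^2g_e>0.43$ and $N\ge15$, Hoeffding's inequality gives this event probability at least $0.9$.

Fix a snapshot channel, and let $f_g$ be its output law on input $P_{\theta(g)}$. This law is affine in each $\theta_e$, and the $\theta_e(g)$ are independent with mean $\rho/2$. Thus
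$$
\int f_g\,d\pi(g)=f_0. \tag{7}
$$
Differentiation gives
$$
\partial_e\log f_g(z)=\frac{4\kappa_0\rho\cos g_e}{\sqrt{\theta_e(1-\theta_e)}}\ \mathbb E_g(\xi_e\mid Z=z).
$$
The square of the prefactor is at most $\sigma^2:=256\kappa_0^2\rho$. The Fisher information in $g$ therefore has norm at most $\sigma^2\lambda$ and trace at most $\sigma^2\tau$. Integrating the derivative of $\sqrt{f_g}$ along a segment, we obtain
$$
H^2(f_g,f_{g'})\le\tfrac14\sigma^2\lambda\|g-g'\|_2^2. \tag{8}
$$

In the next two steps, $\mathbb P$ places the change at $\Delta+1+r$ and $\mathbb P'$ places it at $\Delta+1$. Both locations respect the spacing condition.

**Step 2: a change from $\theta(g)$ to $\theta(0)$.** Apply Lemma 5 to the outputs, with $g$ integrated out. The conditional laws differ only for $\Delta<t\le\Delta+r$. At those times they are $\int f_g\,d\pi_t$ and $f_0$, where $\pi_t$ is the posterior of $g$ under $\mathbb P$ given $Z(0),\dots,Z(t-1)$. By (7), (8) and joint convexity of $H^2$,
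$$
H_t^2\le\tfrac14\sigma^2\lambda\,W_2^2(\pi_t,\pi).
$$
Let $f^{(s)}_g$ be the output law of the channel selected at time $s$. Then
$$
\nabla\log\frac{d\pi_t}{d\pi}(g)=\sum_{1\le s<t}\nabla\log f^{(s)}_g(Z(s)).
$$
Given $g$, the summands are martingale differences, each with expected squared norm at most $\sigma^2\tau$. Averaging (6) over the past gives $\mathbb E\,W_2^2(\pi_t,\pi)\le2\Delta\sigma^2\tau$. Hence
$$
u\le r\Delta\sigma^4\lambda\tau/2. \tag{9}
$$

**Step 3: a change from $\theta(0)$ to $\theta(g)$.** Now include $g$ in the initial term of the sequence. The conditional laws again differ only for $\Delta<t\le\Delta+r$, where they are $f_0$ and $f_g$. Under $\mathbb P$, the channel selected at such a time is independent of $g$. By (7), convexity and the Poincaré inequality,
$$
\int H^2(f_0,f_g)\,d\pi\le\iint H^2(f_{g'},f_g)\,d\pi\,d\pi=2\sum_z\operatorname{Var}_\pi\sqrt{f_g(z)}\le\sigma^2\tau/2 .
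$$
Hence
$$
u\le r\sigma^2\tau/2. \tag{10}
$$

**Step 4: conclusion.** If $r\le c\epsilon_*$ with $c$ small, the right side of (9) or of (10) is at most $1/200$. For that construction, $\mathrm{TV}(\mathbb P,\mathbb P')\le0.2$. No estimate is at distance less than $r/2$ from both locations, so one of the two error probabilities is at least $0.4$. Discarding the values of $g$ whose jump is too small costs at most $0.1$. ∎

### A.2 Information in one snapshot

*Proof of Lemma 2, trace bounds.* We use $H^2\le\mathrm{KL}$. We also use that two laws whose ratio lies in $[e^{-\alpha},e^\alpha]$ have relative entropy at most $\alpha(e^\alpha-1)\le2\alpha^2$.

**Edge privacy.** Let $f_0$ and $f_1$ now denote the laws of $Z$ given $X_e=0$ and $X_e=1$. By independence of the entries, their ratio lies in $[e^{-\alpha},e^\alpha]$. Bayes' formula and convexity give
$$
(J_\theta)_{ee}=\theta_e(1-\theta_e)\sum_z\frac{(f_1-f_0)^2}{\theta_ef_1+(1-\theta_e)f_0}
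\le8\rho H^2(f_0,f_1)\le8\rho\,\mathbb E\,\mathrm{KL}(Q_X\|Q_{X\oplus e}). \tag{11}
$$
Summing over $e$ gives $\operatorname{tr}J_\theta\le8n^2\rho\alpha^2$.

**Central node privacy.** Given $Z=z$, the density of row $i$ relative to its prior lies in $[e^{-\alpha},e^\alpha]$. The variables $\xi_{ij}$ are centred and orthonormal under the prior. Bessel's inequality gives
$$
\sum_j\{\mathbb E(\xi_{ij}\mid Z=z)\}^2\le(e^\alpha-1)^2\le4\alpha^2 .
$$
Each pair lies in two rows, so $\operatorname{tr}J_\theta\le2n\alpha^2$.

**Local node privacy.** Grouping the messages by speaker, write $Q_x(z)=\prod_iq_i(z\mid x_i)$. This product is a probability distribution for any list of rows, even one that is not symmetric. Fix $x$ and define
$$
\mathcal D_i(y)=\sum_zQ_x(z)\log\frac{q_i(z\mid x_i)}{q_i(z\mid y)} .
$$
This is the relative entropy between the true run and a run in which only node $i$ replaces its input by $y$. Hence $\mathcal D_i(y)\ge0$. The factorisation also gives $\mathrm{KL}(Q_x\|Q_{x'})=\sum_i\mathcal D_i(x_i')$.

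Let $x^{(j)}$ be obtained from $x$ by flipping every pair that contains $j$. For $i\ne j$, its row $i$ is $x_i\oplus j$. Therefore
$$
\sum_e\mathrm{KL}(Q_x\|Q_{x\oplus e})=\sum_j\sum_{i\ne j}\mathcal D_i(x_i\oplus j)\le\sum_j\mathrm{KL}(Q_x\|Q_{x^{(j)}})\le2n\alpha^2 .
$$
Node privacy implies edge privacy, so (11) applies and gives $\operatorname{tr}J_\theta\le16n\rho\alpha^2$. ∎

For a set $V$ of nodes, write $X_V$ for the collection of their rows.

**Lemma 6.** *Consider a protocol on $X\sim P_\theta$. Suppose that each prefix $w$, with next speaker $i$, has a number $\gamma_w\ge0$ such that*
$$
\operatorname{Var}_\mu\{q_w(z\mid X_i)\}\le\gamma_w\{\mathbb E_\mu q_w(z\mid X_i)\}^2 \tag{12}
$$
*for every message $z$ and every conditional law $\mu$ of $X_i$ given $(w,X_V)$ with $i\notin V$. Suppose also that, along every transcript, the numbers $\gamma_w$ at each node's turns sum to at most $\Gamma$. Then $\|J_\theta\|\le2\Gamma$.*

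*Proof.* We may assume $\Gamma\le1$. Fix a unit vector $a$, put $F=\langle a,\xi\rangle$, and define
$$
\Phi_w(V)=\mathbb E\big[\{\mathbb E(F\mid w,X_V)\}^2\,\big|\,w\big].
$$
This is increasing in $V$. We claim that, averaging over the next message $z$,
$$
\mathbb E[\Phi_{wz}(V)\mid w]-\Phi_w(V)\le\gamma_w\{\Phi_w(V\cup\{i\})-\Phi_w(V)\}. \tag{13}
$$
If $i\in V$, the message is independent of $X$ given $(w,X_V)$, and both sides vanish.

If $i\notin V$, condition on $(w,X_V)$ and put $\phi(X_i)=\mathbb E(F\mid w,X_V,X_i)$. Observing $z$ changes the conditional mean of $F$ by
$$
\operatorname{Cov}_\mu\{\phi,q_w(z\mid\cdot)\}\big/\mathbb E_\mu q_w(z\mid\cdot).
$$
By (12) and Cauchy–Schwarz, the square of this change is at most $\gamma_w\operatorname{Var}_\mu\phi$. Averaging proves (13).

For $u\in[0,1]^n$, let $\Psi_w(u)$ be the average of $\Phi_w(V)$ when each node $j$ joins $V$ independently with probability $u_j$. This function is affine in $u_i$, with slope $\mathbb E\{\Phi_w(V\cup\{i\})-\Phi_w(V\setminus\{i\})\}$. Let $\mathbf e_i$ be the $i$th basis vector. When $u_i\ge\gamma_w$, (13) and monotonicity give
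$$
\mathbb E[\Psi_{wz}(u-\gamma_w\mathbf e_i)\mid w]\le\Psi_w(u).
$$
Start from $u=(\Gamma,\dots,\Gamma)$, and at each message subtract $\gamma_w$ from the speaker's coordinate. Then $\Psi$ is a supermartingale. Its final value is at least $\{\mathbb E(F\mid Z)\}^2$. Its initial value is $\sum_ea_e^2\,\mathbb P(e\cap V\ne\emptyset)\le2\Gamma$. Thus $a^\top J_\theta a\le2\Gamma$. ∎

*Proof of Lemma 2, operator norm bounds.* The bound $\|J_\theta\|\le1$ covers both central models, and the local edge model when $n\rho\alpha^2\ge1$.

**Local node privacy.** A message with charge $a\le1$ satisfies (12) with $\gamma_w=(e^a-1)^2\le4a^2$. Lemma 6 applies with $\Gamma=4\alpha^2$.

**Local edge privacy with $n\rho\alpha^2<1$.** Fix $(w,X_V)$ with $i\notin V$. Let $Y=(Y_j)$ be the unrevealed coordinates of row $i$, and let $\mathbb E$ refer to their product prior, with means $\theta_j\le\rho$. Their conditional law $\mu$ has density proportional to $\mathbb P(w\mid X_V,Y)$.

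Let $\psi$ and $\varphi$ be $\log\mathbb P(w\mid X_V,Y)$ and $\log q_w(z\mid X_i)$, each centred under $\mathbb E$. Flipping $Y_j$ changes $\psi$ by at most $\alpha$, by the budget and independence of the entries. It changes $\varphi$ by at most the current charge $a_j\le\alpha$.

We claim that every centred function $G$ that changes by at most $3\alpha$ per flip satisfies
$$
1\le\mathbb Ee^G\le C,\qquad \mathbb E(e^G\varphi^2)\le C\rho\sum_ja_j^2. \tag{14}
$$
The first inequality is Jensen's. For the others, write the Doob decompositions
$$
G=\sum_jG_j(Y_j-\theta_j),\qquad \varphi=\sum_j\varphi_j(Y_j-\theta_j),
$$
with predictable coefficients $|G_j|\le3\alpha$ and $|\varphi_j|\le a_j$.

Define a law $\widetilde{\mathbb P}$ by tilting the successive conditional laws of $Y_j$ by $e^{G_j(Y_j-\theta_j)}$. Each normalising factor is at most $1+C\rho\alpha^2$, so their product is at most $C$. Hence $e^G\,d\mathbb P\le C\,d\widetilde{\mathbb P}$.

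The tilted conditional means satisfy $|\widetilde\theta_j-\theta_j|\le C\rho\alpha$. Splitting $\varphi$ into its martingale part and its drift under $\widetilde{\mathbb P}$ gives
$$
\widetilde{\mathbb E}\varphi^2\le C\rho\sum_ja_j^2+C\Big(\rho\alpha\sum_ja_j\Big)^2\le C(1+n\rho\alpha^2)\,\rho\sum_ja_j^2 .
$$
This proves (14).

Apply (14) with $G=\psi$, $\psi+\varphi$ and $\psi+2\varphi$, and use $(e^\varphi-1)^2\le\varphi^2(1+e^{2\varphi})$. We obtain
$$
\operatorname{Var}_\mu e^\varphi\le\frac{\mathbb E\{e^\psi(e^\varphi-1)^2\}}{\mathbb Ee^\psi}\le C\rho\sum_ja_j^2,\qquad 
\mathbb E_\mu e^\varphi=\frac{\mathbb Ee^{\psi+\varphi}}{\mathbb Ee^\psi}\ge c .
$$
So (12) holds with $\gamma_w=C\rho\sum_{j\ne i}a_j^2$. The squared charges to any pair sum to at most $\alpha^2$ along a transcript. Lemma 6 therefore applies with $\Gamma=Cn\rho\alpha^2$. ∎

Corollary 3 follows by applying Theorem 1 with $C\lambda$ and $C\tau$.

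## Appendix B. Proofs of results in Section 4

**Lemma 7.** *Let $\delta=\Theta(\eta_k)-\Theta(\eta_k-1)$. There is an $M\in\mathcal M$ such that a random design satisfies*
$$
\mathbb P\big(\|S(\delta)\|_2^2\ge M\omega/4\big)\ge\frac1{384M|\mathcal M|}.
$$

*Proof.* Put $W=\|S(\delta)\|_2^2$. Its mean is $\bar W=(m/N)\|\delta\|_2^2\ge\omega$.

Given the relabelling, $\mathbb ES_\ell(\delta)^4\le3(\sum_{e\in B_\ell}\delta_e^2)^2$. By Cauchy–Schwarz,
$$
\mathbb EW^2\le3\,\mathbb E\Big(\sum_{e\text{ covered}}\delta_e^2\Big)^2 .
$$
For the edge templates, the right side equals $3\bar W^2$.

For the node templates, condition on a pair $e$ being covered. At most $2d$ other covered pairs meet $e$. By symmetry, any given pair disjoint from $e$ is covered with probability at most $m/\binom{n-2}2\le3m/N$. Since $\|\delta\|_\infty\le\rho$,
$$
\mathbb EW^2\le3\bar W\{(1+2d)\rho^2+3\bar W\}\le15\bar W+9\bar W^2 .
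$$

Let $U=W/\bar W$ and $M^*=\max\mathcal M$. In all four cases, $\mathbb EU=1$ and $\mathbb EU^2\le48M^*$. The events $\{U<1/4\}$ and $\{U>192M^*\}$ therefore each contribute at most $1/4$ to $\mathbb EU$. Outside these events, considering the largest $M\in\mathcal M$ with $M/4\le U$ shows that
$$
U\le192\sum_{M\in\mathcal M}M\,1\{U\ge M/4\}.
$$
Hence $\sum_MM\,\mathbb P(U\ge M/4)\ge1/384$, and the claim follows. ∎

*Proof of Theorem 4.* We choose $C_1$ and $C_2$ large, and then $C_0$ large.

By (4) and (5), $\omega\Delta\ge\mathrm{SNR}/8\ge16$. So every period satisfies $16M\le\Delta$, which gives $h\ge1$, $hM\ge\Delta/32$ and $|\mathcal M|\le CL$.

**Step 1: designs and releases.** There are $RM$ independent designs of period $M$. By Lemma 7, outside an event of probability $Te^{-C_2L/384}$, every change point has a design, of some period $M$, with
$$
\|S(\delta)\|_2^2\ge M\omega/4. \tag{15}
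$$

Under node privacy, each covered degree is a sum of independent Bernoulli variables with total mean at most $d\rho\le2$. It exceeds $D$ with probability at most $e^{2(e-1)-D}$. By a union bound, all releases can be coupled to equal the ideal ones outside an event of probability $(nT)^{-2}$. We analyse the ideal releases from now on.

**Step 2: probability bounds.** Condition on the designs, and for one of them write $Y_i=\mu_i+\zeta_i$ with $\mu_i=\mathbb EY_i$. The coordinates of the $\zeta_i$ are centred and independent, across both buckets and times.

By (4) and Bernstein's inequality, a centred bucket sum has sub-exponential norm at most $C/\alpha$. The noise has norm at most $C\nu$. Here $\nu\le CL/\alpha$ under edge privacy and $\nu\le CL^4/\alpha$ under node privacy. Thus each coordinate has norm at most $v:=C\sqrt\Lambda/(L\alpha)$, with $v\ge1$. From (4),
$$
\frac{L^2v^2}{\omega}\le\frac{C\Lambda}{\kappa_0^2\rho\tau},\qquad 
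\frac{L^2v^2\sqrt p}{\omega\Delta}\le\frac{C\Lambda}{\mathrm{SNR}}. \tag{16}
$$

By the sub-exponential Bernstein inequality [22, Theorem 2.8.2], a linear form in these coordinates with coefficient vector $a$ has absolute value at most $CLv\|a\|_2$, except with probability $(nT)^{-C'}$. The exponent $C'$ can be made as large as needed by increasing $C$.

A window spans less than $\Delta/2$ time units, so it straddles at most one change point. Let $\mathbf s=S(\delta)$ if its core straddles a change with jump $\delta$, and let $\mathbf s=0$ otherwise. Put $W=\|\mathbf s\|_2^2$ and $\widehat{\mathbf s}=\bar Y_8-\bar Y_1$. For blocks $a\ne a'$ and every interval $I$ in the core,
$$
\|\bar\zeta_a\|_2\le CLv\sqrt{p/h},\qquad 
|\langle\bar\zeta_a,\mathbf s\rangle|\le CLv\sqrt{W/h},\qquad 
|\langle\bar\zeta_a,\bar\zeta_{a'}\rangle|\le\frac{CL^2v^2\sqrt p}{h}, \tag{17}
$$
$$
\Big|\sum_{i\in I}\langle\zeta_i,\widehat{\mathbf s}\rangle\Big|\le CLv\sqrt{|I|}\,\|\widehat{\mathbf s}\|_2. \tag{18}
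$$
The first bound in (17) is obtained coordinate by coordinate. For the third, condition on block $a'$ and use the first. For (18), condition on blocks 1 and 8. The number of inequalities is polynomial in $nT$, so they hold for all designs and windows outside an event of probability $(nT)^{-2}$.

The exceptional events in Steps 1 and 2 have total probability at most $(nT)^{-1}$. We work on their complement. By (5), (16) and the arithmetic–geometric mean inequality, the error terms arising from (17) satisfy
$$
CLv\sqrt{W/h}+\frac{CL^2v^2\sqrt p}{h}\le\frac W8+\frac{M\omega}{100}. \tag{19}
$$

**Step 3: detection.** The noiseless value of the acceptance statistic lies in $[0,W]$. It equals $W$ when the change falls between blocks 4 and 5. By (17), the statistic differs from its noiseless value by at most the left side of (19). Acceptance therefore implies $M\omega/8\le9W/8+M\omega/100$, and hence
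$$
W\ge M\omega/10. \tag{20}
$$
So every accepted core straddles a change point. Its recorded time is at distance less than $\Delta/4$ from that point.

Conversely, take a design satisfying (15). The spacing condition guarantees a window in which the change falls between blocks 4 and 5. Its statistic is at least $7W/8-M\omega/100\ge M\omega/8$, so this window is accepted.

Recorded times for the same change point are less than $\Delta/2$ apart, and those for different change points are more than $\Delta/2$ apart. Thus $\widehat K=K$.

**Step 4: refinement.** Fix any accepted window. Let $j^*$ be its first release at or after the change, and let $\widehat j$ be the minimiser chosen by the algorithm. For $i$ in the core, (17), (19) and (20) give
$$
\big\langle\mu_i-\tfrac12(\bar Y_2+\bar Y_7),\widehat{\mathbf s}\big\rangle
\begin{cases}\le-W/4,&i<j^*,\\ \ge W/4,&i\ge j^*.\end{cases}
$$
Indeed, the noiseless values are $\mp W/2$, and the error is at most $W/8+W/10$.

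Put $r=|\widehat j-j^*|$. Comparing the objective at $\widehat j$ and $j^*$, and using (18), gives $rW/4\le CLv\sqrt r\,\|\widehat{\mathbf s}\|_2$. By (17), $\|\widehat{\mathbf s}\|_2^2\le2W+CL^2v^2p/h$. Hence
$$
r\le\frac{CL^2v^2}{W}+\frac{CL^4v^4p}{hW^2}.
$$
The recorded time is within $Mr+M-1$ of the change point, and $M-1\le1/\omega$. Using (20) and $hM\ge\Delta/32$, the error is at most
$$
\frac{CL^2v^2}{\omega}+C\Delta\Big(\frac{L^2v^2\sqrt p}{\omega\Delta}\Big)^2 .
$$
The theorem now follows from (16). ∎
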